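# Exact confidence limits without relevant bets: Existence and uniqueness for a regular scalar parameter in large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning on an ancillary is meant to give confidence statements that no recognizable feature of the data can discredit. Approximate ancillaries achieve this only asymptotically. We show that it can be achieved exactly, without an ancillary. Take a regular model with independent coordinates and a scalar parameter in a compact interval, fix a level, and let the sample size be large enough. Then exactly one prior has a posterior quantile, randomized if necessary, whose coverage equals the level at every interior parameter value. The prior depends on the level and the sample size. For densities analytic in the response, no randomization is needed. The resulting limit is then the only exact limit that admits no relevant bet, and the only one admissible under quantile loss. Under further moment conditions, and away from the endpoints, it agrees with Fisher's conditional limit to all orders in location models. Where the classical expansions hold, it agrees to second order with the limit obtained from the second order ancillary. The proofs use a conservation law for a Bayes risk, a fixed point for the quantile function of the prior, and a Wiener–Hopf equation.

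## 1. Introduction

Fisher [9, 10] asked two things of a confidence statement. Its probability should be exact, and there should be no recognizable subset of the sample space on which that probability is systematically wrong. In a location model both are obtained by conditioning on the configuration. In other models a suitable ancillary may not exist, or several may compete [1, 18].

Fraser, Fraser and Staicu [11] approach this through continuity. They write the response as a quantile function $y=y(x;\theta)$ and condition on the trajectory $\{y(\hat x^0;t)\}$ of the fitted reference value. This contour is ancillary to second order, and for a scalar parameter they regard the resulting $p$-values as definitive; see [4] for a review. Two questions remain. Is there an exact procedure, meeting both of Fisher's requirements, that such methods approximate? If so, do the requirements determine it? We answer both for a regular scalar parameter in sufficiently large samples.

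Let $y=(y_1,\dots,y_n)$ have independent coordinates with positive densities $f_i(y_i;\theta)$, relative to fixed $\sigma$-finite measures, where $\theta\in[a,b]$. Write $f(y;\theta)$ for the joint density, assumed continuous in $\theta$ in the $L^1$ norm. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. A *limit* is a statistic $u$ with values in $[a,b]$, which may use an independent Uniform variable $\xi$. It is *exact* if

$$P_\theta(u>\theta)=\alpha\qquad\text{for all }\theta\in(a,b).\tag{1.1}$$

The second requirement was expressed in terms of bets by Buehler [2], Pierce [21] and Robinson [22]. An opponent sees the data and stakes a bounded amount $s=s^+-s^-$, for or against coverage, at the odds corresponding to $\alpha$. The expected gain is

$$G_s(\theta)=E_\theta\big[s^+\{1(\theta<u)-\alpha\}-s^-\{1(\theta\le u)-\alpha\}\big].\tag{1.2}$$

The bet is *relevant* if $\inf_\theta G_s(\theta)>0$. A relevant subset is the case where $s$ or $-s$ is an indicator. Ties are settled against the opponent; for an exact limit they matter only at $\theta=a,b$.

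For a prior $\pi$ on $[a,b]$, let $\Pi(c\mid y)$ be the posterior probability of $[a,c]$. A limit is a *posterior quantile* for $\pi$ if, almost surely,

$$\Pi(u-\mid y)\le\alpha\le\Pi(u\mid y).\tag{1.3}$$

We use the following conditions.

**(A1)** Each $\ell_i=\log f_i$ has three continuous derivatives in $\theta$. The envelopes $M_i=\max_{1\le k\le3}\sup_\theta|\ell_i^{(k)}|$ satisfy $\sup_{i,\theta}E_\theta M_i^4<\infty$.

**(A2)** For some $c_0>0$, all large $n$ and all $\theta,\theta'$,
$$\sum_{i=1}^n\int\{f_i^{1/2}(\cdot\,;\theta)-f_i^{1/2}(\cdot\,;\theta')\}^2\ge c_0n(\theta-\theta')^2 .$$

**(A3)** Each $f_i$ is a Lebesgue density on a connected open subset of a Euclidean space. It extends to a fixed complex neighbourhood of that set, holomorphically in $y_i$ and continuously in $(y_i,\theta)$.

For identically distributed coordinates, (A2) follows from (A1), identifiability and positive Fisher information. Condition (A3) is used only to exclude ties. Write $I_n(\theta)$ for the Fisher information in $y$.

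**Theorem 1.** *Assume (A1) and (A2). There is an $n_0$ such that, for every $n\ge n_0$, exactly one prior $\pi_{\alpha,n}$ has a posterior quantile that is an exact limit. Any such limit satisfies*

$$\sup_{\theta\in[a,b],\,c\in(a,b)}\big|P_\theta(u>c)-\Phi\{z+I_n(c)^{1/2}(\theta-c)\}\big|\to0 .\tag{1.4}$$

*The distribution functions of $\pi_{\alpha,n}$ and of the normalized Jeffreys prior differ by $o(1)$. If (A3) also holds, then $\pi_{\alpha,n}$ has support $[a,b]$, and the limit is nonrandomized and almost surely unique.*

No smoothness is imposed on the competing priors. When the coordinates have monotone likelihood ratio, the existence assertion holds for every $n$, without (A1)–(A3); see Section 5, step (2c).

**Theorem 2.** *Assume (A1)–(A3) and $n\ge n_0$. Up to null sets, the limit of Theorem 1 is the only exact limit that admits no relevant bet. It is also the only exact limit that is admissible, among all limits, for the loss $\alpha(\theta-u)^++(1-\alpha)(u-\theta)^+$.*

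The next result connects this limit with conditional inference.

**Theorem 3.** *Assume (A1) and (A2), and that $\sup_{i,\theta}E_\theta M_i^m<\infty$ for every $m$. Let $w_n$ be prior densities with $\log w_n$ Lipschitz, uniformly in $n$, and let $Q(\cdot\mid y)$ be their posterior distribution functions. Let $n^{-k}\le\varepsilon_n\to0$ for some $k$. Suppose that*

$$\big|P_\theta\{Q(\theta\mid y)\le\gamma\}-\gamma\big|\le\varepsilon_n+|\gamma-\alpha|/2\tag{1.5}$$

*for $\theta\in[a_1,b_1]\subset(a,b)$ and for $\gamma$ in a fixed neighbourhood of $\alpha$. Then the posterior $\Pi$ and the limit $u$ of Theorem 1 satisfy*

$$\sup_c|\Pi(c\mid y)-Q(c\mid y)|\le C\varepsilon_n,\qquad |Q(u\mid y)-\alpha|\le C\varepsilon_n$$

*with $P_\theta$-probability $1-O(n^{-k})$, uniformly for $\theta$ in any compact subset of $(a_1,b_1)$.*

Agreement between posterior probability and coverage has a long history. Lindley [17] showed that, with a scalar sufficient statistic, one prior gives agreement at all levels only if the model can be put in location form. Welch and Peers [23] showed that the Jeffreys prior gives agreement to $O(n^{-1})$. The later theory, for fixed priors [3] and for data-dependent priors [12, 13], is likewise asymptotic outside special models.

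The closest finite-sample results are due to Müller and Norets [19] and to Duanmu, Roy and Schrittesser [6]. They use fixed points to find priors whose credible sets have coverage *at least* the nominal level, and the idea of applying a fixed point theorem here is theirs. On a continuous parameter space the construction in [6] modifies the credible sets, because quantiles fail its continuity condition. For a one-sided limit, an inequality for the coverage is also too weak, since the point mass at $b$ gives $u=b$. We know of no earlier result giving equality, or uniqueness, for general regular models. The equivalence between absence of winning bets and Bayesian form is an established idea [21, 22, 20]; we prove the version needed.

Section 2 treats the Normal model and the integral equation that controls the general case. Section 3 gives examples. Section 4 develops the conservation law and the likelihood estimates, Section 5 proves the theorems, and Section 6 discusses their scope.

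## 2. Normal-on-an-interval

Let $y$ be Normal with mean $\theta\in[a,b]$ and variance $1$. The usual limit is $y+z$, truncated to $[a,b]$. It is exact, and $P_\theta(u>c)=\Phi(z+\theta-c)$. At an interior value $u=c$ that is not an atom of $\pi$, condition (1.3) reads

$$\int\{1(\theta\le c)-\alpha\}\,\phi(z+\theta-c)\,\pi(d\theta)=0 .$$

The integrand is $T'(\theta-c)$, where

$$T(x)=\begin{cases}(1-\alpha)\,\Phi(z+x),&x\le0,\\ \alpha\,\{1-\Phi(z+x)\},&x>0.\end{cases}$$

The prior must therefore make $\int T(\theta-c)\,\pi(d\theta)$ constant in $c$. On the whole line the flat prior does so. On a bounded interval a correction is needed near the ends.

The function $T$ is continuous and has a corner at $0$. For $\kappa>0$ put $T_\kappa(x)=T(\kappa x)$. Then, in the sense of distributions,

$$\Gamma_\kappa:=T_\kappa-T_\kappa''=\kappa\phi(z)\,\delta_0+k_\kappa(x)\,dx,\tag{2.1}$$

where $k_\kappa$ is smooth on each side of $0$ and decays rapidly, with all its derivatives. The atom in (2.1) makes the integral equation stable under perturbation.

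From $\int_{-\infty}^ze^{i\omega v}\phi(v)\,dv=e^{-\omega^2/2}\Phi(z-i\omega)$ we obtain, for $\omega>0$,

$$\hat T(\omega)=\int e^{i\omega x}T(x)\,dx=\frac{\phi(z)}{\omega}\int_0^\omega e^{-izr}\,e^{-\omega r+r^2/2}\,dr .$$

The factor $e^{-\omega r+r^2/2}$ is positive and strictly decreasing on $[0,\omega]$. If $z\ne0$, integration by parts against $(1-\cos zr)/z$ shows that $\operatorname{Im}\hat T(\omega)\ne0$. If $z=0$, then $\hat T(\omega)>0$. Also $\hat T(0)=\phi(z)$, and $\hat T(-\omega)$ is the conjugate of $\hat T(\omega)$.

Thus $\hat\Gamma_\kappa(\omega)=(1+\omega^2)\kappa^{-1}\hat T(\omega/\kappa)$ avoids $(-\infty,0]$, and by (2.1) it tends to $\kappa\phi(z)$ at infinity. It has no zeros and has winding number zero.

We use two classical results for a measure $\Gamma$ consisting of a nonzero atom at $0$ and an integrable density.

- *Wiener's lemma.* If $\hat\Gamma$ has no zeros, then $\Gamma$ has a convolution inverse of the same form.
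- *Krein's theorem* [16]. If the winding number is also zero, and $h$ is bounded, vanishes on $(-\infty,0)$ and satisfies $\int h(c+x)\,\Gamma(dx)=0$ for almost all $c>0$, then $h=0$ almost everywhere.

**Lemma 1.** *Let $J$ be the line or a closed half-line. Let $\sigma$ be a signed measure on $J$ whose variation on unit intervals is bounded. If $\int T_\kappa(t-c)\,\sigma(dt)=0$ for all $c$ interior to $J$, then $\sigma=0$.*

*Proof.* Reflection replaces $\alpha$ by $1-\alpha$, so we may take $J=\mathbb R$ or $J=[0,\infty)$. The function $h(t)=\int_{(-\infty,t]}e^{r-t}\sigma(dr)$ is bounded, vanishes outside $J$, and satisfies $\sigma=h+h'$. Applying $1-d/dc$ to the hypothesis gives $\int h(c+x)\,\Gamma_\kappa(dx)=0$ for almost all $c\in J$. Wiener's lemma or Krein's theorem gives $h=0$. $\square$

## 3. Some examples

**Example 1 (The location model).** Let $y_i=\theta+x_i$, with identically distributed errors satisfying the conditions of Theorem 3 and (A3). Normal, logistic, Student and Cauchy errors all qualify.

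Fisher's conditional $p$-value $p(\theta)$, the upper tail probability given the configuration, is exactly Uniform. It equals the posterior distribution function for the flat prior on $\mathbb R$. Under that posterior, the probability of being farther than $\delta$ from the sample median equals the corresponding conditional sampling probability, so its expectation is exponentially small. Restricting the prior to $[a,b]$ therefore changes $p(\theta)$ by an amount with exponentially small expectation, when the true value is interior.

Hence (1.5) holds with $\varepsilon_n=n^{-k}$ for every $k$, and Theorem 3 gives

$$p(u)=\alpha+O_p(n^{-k})\qquad\text{for every }k.$$

Fisher's answer is thus forced, to all orders, by exactness and the absence of relevant bets. No principle of invariance or conditionality has been assumed.

**Example 2 (Nonlinear regression, known variance).** Let $y_i=\eta_i(\theta)+x_i$ with standard Normal errors. Suppose that the first three derivatives of the $\eta_i$ are continuous and uniformly bounded, and that $\sum\{\eta_i(\theta)-\eta_i(\theta')\}^2\ge c_0n(\theta-\theta')^2$. Then (A1)–(A3) hold, whatever the curvature of the regression curve. If every $\eta_i$ is nondecreasing, an exact limit without relevant bets exists for every $n$.

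For sampling from Fisher's Normal-on-the-circle, with $\theta$ in a proper arc, the conditional $p$-value given the radius is a flat-prior posterior probability up to exponentially small terms. It is recovered to all orders, as in Example 1.

**Example 3 (The second order ancillary).** For continuous models, under the usual conditions for Edgeworth and Laplace expansions, two results are classical. The Jeffreys prior satisfies (1.5) with $\varepsilon_n=O(n^{-1})$ [23, 3]. Its posterior distribution function differs by $O_p(n^{-1})$, in moderate deviations, from the conditional $p$-value $p(\theta)$ given a second order ancillary [5, 12].

Whenever these expansions hold uniformly, Theorem 3 gives

$$p(u)=\alpha+O_p(n^{-1}).$$

Conditioning on the contour of [11] then gives a second order approximation to the unique exact procedure of Theorem 2.

**Example 4 (The correlation coefficient).** For standard bivariate Normal pairs with correlation $\theta$, each margin is ancillary but the two are not jointly ancillary [1]. Conditions (A1)–(A3) hold on any compact subinterval of $(-1,1)$, so Theorem 2 selects a single exact limit for large $n$. By uniqueness, it treats the margins symmetrically.

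Here, and in every model satisfying (A1)–(A3), the choice $\alpha=1/2$ gives a result on point estimation. For $n\ge n_0$, exactly one estimator is both median unbiased on $(a,b)$ and admissible under absolute error.

**Example 5 (The inverted Cauchy).** McCullagh [18] observed that replacing each Cauchy observation by its reciprocal changes the configuration ancillary. In [11] this re-expression is excluded because it is discontinuous.

Take any regular one-parameter subfamily $\{\mu(\theta),\sigma(\theta)\}$ on a compact interval. Conditions (1.1) and (1.3) are unaffected by a measurable re-expression that is one-to-one outside a null set. By uniqueness, the original and inverted samples give the same limit for $n\ge n_0$.

## 4. A conserved risk

Fix a prior $\pi$ and a cut $c\in(a,b)$. Let $\psi$ be a test, with values in $[0,1]$, of $\theta\le c$ against $\theta>c$. Write $\beta(\theta)=E_\theta\psi$ for its power and define its risk by

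$$R(\theta)=\begin{cases}(1-\alpha)\beta(\theta),&\theta\le c,\\ \alpha\{1-\beta(\theta)\},&\theta>c.\end{cases}\tag{4.1}$$

Let $m_-(y)$ and $m_+(y)$ be the integrals of $f(y;\theta)\,\pi(d\theta)$ over $\theta\le c$ and $\theta>c$. The Bayes risk is

$$B(c)=\min_\psi\int R\,d\pi=\int\min\{(1-\alpha)m_-,\ \alpha m_+\}.$$

The Bayes tests are those equal to $1$ when $\Pi(c\mid y)<\alpha$ and to $0$ when $\Pi(c\mid y)>\alpha$. They include

$$\psi_c^\lambda=1\{\Pi(c\mid y)<\alpha\}+\lambda\,1\{\Pi(c\mid y)=\alpha\},\qquad0\le\lambda\le1 .$$

Call $\pi$ *balanced* if it has the following two properties.

**(B1)** $B(c)$ is a positive constant on $(a,b)$.

**(B2)** For each $c\in(a,b)$ there are $c^-\le c\le c^+$ in $[a,b]$ such that $\pi((c^-,c])=\pi((c,c^+))=0$ and
$$E_{c^+}\psi_c^0\le\alpha\le E_{c^-}\psi_c^1 .$$

**Lemma 2.** *If an exact limit $u$ is a posterior quantile for $\pi$, then $\pi$ is balanced, and $1(u>c)$ is a Bayes test for every cut $c$.*

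*Proof.* The last assertion follows from (1.3). With (1.1) it gives (B2), taking $c^\pm=c$. The measures $P_\theta$ are equivalent, so this test has positive risk everywhere and $B(c)>0$.

Letting $\theta\uparrow c$ in (1.1) gives $P_c(u\ge c)=\alpha$. Hence $\{u=c\}$ is null for each interior $c$. Since $\pi$ has countably many atoms, $\Pi(u-\mid y)=\alpha$ almost surely on $\{a<u<b\}$.

Under the joint distribution of parameter and data,

$$B(c)=E\big[\{1(\theta<u)-\alpha\}\{1(\theta\le c)-1(u\le c)\}\big].$$

For interior $c<c'$, it follows that

$$B(c')-B(c)=E[\,1(\theta<u)-\alpha\,;\ c<\theta\le c'\,]-E[\,1(\theta<u)-\alpha\,;\ c<u\le c'\,].$$

The first term vanishes on conditioning on $\theta$, and the second on conditioning on the data. $\square$

We next record the consequences of (A1) and (A2). For asymptotic arguments we use the scale $t=n^{1/2}\theta$, with range $J=n^{1/2}[a,b]$, for parameters and cuts alike. Constants $C,K,c_1,\dots$ depend only on $\alpha$ and the assumptions.

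Let $L(t)$ be the log-likelihood, and put

$$Z_t(x)=e^{L(t+x)-L(t)},\qquad \kappa(t)^2=I_n(\theta)/n,\qquad \bar M=n^{-1}\textstyle\sum M_i .$$

By (A1), the first three parameter derivatives of each $f_i$ are bounded in $L^1$. Fubini's theorem then permits two differentiations under the integral sign, with a Lipschitz second derivative. We have

$$E_tL'(t)^4\le C,\qquad |L''|\le\bar M,\qquad |L'''|\le n^{-1/2}\bar M .$$

The function $\kappa$ is bounded, and by (A2) it is bounded away from zero. Its Lipschitz constant is $O(n^{-1/2})$.

For any test, $\beta'=E_t(\psi L')$ and $\beta''=E_t\{\psi(L''+L'^2)\}$. The Cauchy–Schwarz inequality, applied to $\psi$ and to $1-\psi$, and the bound on the third derivative give

$$|\beta'|+|\beta''|\le C\min(\beta,1-\beta)^{1/2},\qquad \operatorname{Lip}(\beta'')\le C.\tag{4.2}$$

Along any sequence $t=t_n$, Taylor's formula gives, under $P_t$ and uniformly for bounded $x$,

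$$\log Z_t(x)=\kappa xX-\kappa^2x^2/2+o_p(1).\tag{4.3}$$

Here $\kappa=\kappa(t)$, and $X=L'(t)/\kappa$ is asymptotically standard Normal by Lyapunov's theorem.

Finally, there is a random variable $\Xi$ such that

$$Z_t(x)\le\Xi^2e^{-c_1x^2}\quad\text{whenever }t+x\in J,\qquad E_t\Xi\le C.\tag{4.4}$$

This is an estimate of the type used in [15]. To prove it, note that (A2) gives $E_tZ_t^{1/2}(x)\le e^{-c_0x^2/2}$. Hölder's inequality gives

$$E_t|\partial_xZ_t^{1/2}(x)|\le\{E_{t+x}L'(t+x)^4\}^{1/4}\{E_tZ_t^{1/2}(x)\}^{1/2}\le Ce^{-c_0x^2/4}.$$

On a unit interval, $\sup Z_t^{1/2}\le\int(Z_t^{1/2}+|\partial_xZ_t^{1/2}|)$. Summing over unit intervals bounds the expectation of $\Xi=\sup_xZ_t^{1/2}(x)e^{c_1x^2/2}$ when $c_1$ is small.

## 5. Verifying existence and uniqueness

Steps (1a)–(1d) describe an arbitrary balanced prior under (A1) and (A2). Steps (2a)–(2c) prove existence and steps (3a)–(3c) prove uniqueness. The remaining steps prove Theorems 2 and 3.

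Whenever the scale $t$ is used, we multiply a balanced prior by a constant so that $B\equiv1$. This does not alter the posterior.

**(1a) *The prior mass is evenly spread.*** We show that

$$\pi([t,t+1])\le C,\qquad \pi([t-K,t+K])\ge1/2\qquad(t\in J).\tag{5.1}$$

By (B2) and (4.2), the test $\psi_c^1$ has power at least $\alpha/2$ on $[c^--\delta,c^-]\cap J$, for a fixed $\delta>0$. Its integrated risk is $1$, and $\pi((c^-,c])=0$. Hence $\pi([c-\delta,c])\le C$. The test $\psi_c^0$ similarly gives $\pi((c,c+\delta])\le C$. This proves the first bound.

For the second, use the test that chooses the side of $c$ with the larger likelihood supremum. By (4.4), its risk at $t$ is at most $\min\{1,Ce^{-c_1(t-c)^2/2}\}$. Its integrated risk is at least $1$. By the first bound, the region $|t-c|>K$ contributes at most $1/2$ for large $K$. This proves the second bound at interior points, and enlarging $K$ covers the endpoints.

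In particular, $c^+-c^-\le2K$ in (B2).

**(1b) *Tails of the risk.*** Every Bayes test for the cut $c$ satisfies

$$R(t)+|R'(t)|+|R''(t)|\le\frac{C}{1+(t-c)^2},\qquad t\ne c.\tag{5.2}$$

Suppose that $d=t-c>2K$. The event $\psi<1$ implies $(1-\alpha)m_-\ge\alpha m_+$. By (4.4) and (5.1),

$$\frac{m_-}{f(y;t)}\le C\,\Xi^2e^{-c_1d^2/2},\qquad \frac{m_+}{f(y;t)}\ge\tfrac12\exp\{-K|L'(t)|-K^2\bar M\}.$$

The event therefore implies

$$2\log^+\Xi+K|L'(t)|+K^2\bar M\ge c_1d^2/2-C .$$

The left side has bounded second moment, so $1-\beta(t)\le Cd^{-4}$. The case $t<c-2K$ is symmetric. Now (4.2) gives (5.2).

**(1c) *Every Bayes test is efficient.*** We show that

$$\beta(t)-\Phi\{z+\kappa(c)(t-c)\}\to0,\tag{5.3}$$

together with its first two derivatives in $t$. The convergence is uniform in $t$, $c$, the balanced prior and the Bayes test.

Take any sequence of priors and cuts, and translate so that $c=0$. Pass to a subsequence along which $\kappa(c)\to\kappa$ and $c^\pm\to x^\pm$. By (5.1), we may also assume that the parts of $\pi$ on the two sides of the cut converge vaguely, to $\mu_-$ on $(-\infty,0]$ and $\mu_+$ on $[0,\infty)$.

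By (4.3), (4.4) and (5.1), under $P_c$,

$$\frac{\alpha m_+-(1-\alpha)m_-}{f(y;c)}=\Lambda(X)+o_p(1),$$

where

$$\Lambda(X)=\int e^{\kappa xX-\kappa^2x^2/2}\,\{\alpha\mu_+-(1-\alpha)\mu_-\}(dx).$$

The length of $J$ tends to infinity, so (5.1) shows that $\mu_-+\mu_+$ has mass away from $0$. Thus $\Lambda$ is continuous and strictly increasing. All Bayes tests consequently equal $1(X>-z')+o_p(1)$, for a single $z'\in[-\infty,\infty]$.

By contiguity and Le Cam's third lemma, their powers at points $x_n\to x$ tend to $\Phi(z'+\kappa x)$. Property (B2) now gives

$$z'+\kappa x^+\le z\le z'+\kappa x^- .$$

Since $x^-\le0\le x^+$, we have $z'=z$. This proves (5.3) for bounded $t-c$. Convergence of the derivatives follows from the Lipschitz bound in (4.2), and (5.2) handles the tails.

With Lemma 2, this proves (1.4).

**(1d) *The prior is locally flat.*** Translate $\pi$ by points whose distance from the ends of $J$ tends to infinity. Take a subsequence along which it has a vague limit $\mu$ and $\kappa$ converges. By (B1) and (5.1)–(5.3),

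$$\int T_\kappa(t-c)\,\mu(dt)=1\qquad\text{for all }c\in\mathbb R .$$

Since $\int T_\kappa=\phi(z)/\kappa$, Lemma 1 shows that $\mu(dt)=\kappa\,dt/\phi(z)$.

Hence $\pi((t,t+1])-\kappa(t)/\phi(z)\to0$, uniformly for $t$ at distance at least $n^{1/4}$ from the ends. Sum over unit intervals, use (5.1) near the ends, and normalize. This proves the assertion about the Jeffreys prior.

**(2a) *A fixed point for the quantile function of the prior.*** This step holds for every $n$ and uses only positivity and $L^1$ continuity of $f$. We return to the scale $\theta$.

For a probability measure $\nu$ on $[0,1]$, define

$$\theta_\nu(r)=a+(b-a)\,\nu([0,r]),\qquad m_r(y)=\int_0^rf\{y;\theta_\nu(v)\}\,dv,$$

and

$$\Psi(r,\nu)=\int\min\{(1-\alpha)m_r,\ \alpha(m_1-m_r)\}=\int\min(m_r,\alpha m_1)-\alpha r .$$

Weak convergence of $\nu$ gives convergence of $\theta_\nu$ almost everywhere. It therefore gives $L^1$ convergence of $m_r$, uniformly in $r$. Thus $\Psi$ is jointly continuous.

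Assign to $\nu$ the set of probability measures carried by the maximizers of $\Psi(\cdot,\nu)$. This correspondence has nonempty convex values and a closed graph. Its domain is a compact convex subset of a locally convex space. By the Fan–Glicksberg theorem [7, 14], it has a fixed point $\nu$. Let $\pi$ be the distribution of $\theta_\nu(r)$ for Uniform $r$.

The function $\Psi(\cdot,\nu)$ vanishes at $0$ and $1$ and is positive between them. The convex hull $[r_0,r_1]$ of the support of $\nu$ therefore lies in $(0,1)$. On an interval carrying no $\nu$-mass, $m_r$ is affine in $r$, so $\Psi$ is concave. Since $\Psi$ is maximal on the support of $\nu$, it is maximal throughout $[r_0,r_1]$.

Given $c\in(a,b)$, put $r=\pi([a,c])$. Then $r\in[r_0,r_1]$, $\Pi(c\mid y)=m_r/m_1$ and $B(c)=\Psi(r,\nu)$. This proves (B1).

Put $c^-=\theta_\nu(r-)$ and $c^+=\theta_\nu(r)$. Then $c^-\le c\le c^+$, and $(c^-,c]$ and $(c,c^+)$ have no prior mass. The left and right derivatives of $m_r$ in $L^1$ are $f(\cdot\,;c^-)$ and $f(\cdot\,;c^+)$. The left and right derivatives of $\Psi$ are therefore

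$$E_{c^-}\psi_c^1-\alpha\qquad\text{and}\qquad E_{c^+}\psi_c^0-\alpha .$$

At a maximum, the first is nonnegative and the second nonpositive. This proves (B2), so $\pi$ is balanced.

**(2b) *Constructing the exact limit.*** Suppose, for the prior just found, that every $\psi_c^\lambda$ has nondecreasing power on $[c^-,c^+]$. Then (B2) gives $E_c\psi_c^0\le\alpha\le E_c\psi_c^1$. Let $\lambda(c)$ be the least $\lambda$ with $E_c\psi_c^\lambda=\alpha$, and put $\psi_c=\psi_c^{\lambda(c)}$.

The tests $\psi_c$ are nonincreasing in $c$. To see this, let $c<c'$.

- If $\pi((c,c'])>0$, then $\Pi(c\mid y)<\Pi(c'\mid y)$. So $\psi_{c'}>0$ implies $\psi_c=1$.
- Otherwise the two cuts have the same $r$, the same tests $\psi^\lambda$ and the same interval $[c^-,c^+]$. Monotonicity of the power gives $\lambda(c')\le\lambda(c)$.

Define

$$u=\sup\{c\in(a,b):\psi_c(y)>\xi\},$$

with $u=a$ if the set is empty. By $L^1$ continuity,

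$$P_c(u>c)=\lim_{c'\downarrow c}E_c\psi_{c'}=\lim_{c'\downarrow c}E_{c'}\psi_{c'}=\alpha .$$

If $c<u$, then $\psi_c>0$, so $\Pi(c\mid y)\le\alpha$. If $c>u$, then $\psi_c<1$, so $\Pi(c\mid y)\ge\alpha$. Letting $c\to u$ gives (1.3).

**(2c) *Monotonicity of the power.*** Under (A1) and (A2), we have $c^+-c^-\le2K$ on the scale $t$. By (5.3), every Bayes test has $\beta'>0$ within distance $2K$ of its cut, once $n$ is large. Step (2b) applies, proving existence in Theorem 1.

Alternatively, suppose that each coordinate is real and has monotone likelihood ratio. Then $\Pi(c\mid y)$ is nonincreasing in each $y_i$, so $\psi_c^\lambda$ is nondecreasing in each $y_i$. The quantile functions $y_i(x_i;\theta)$ are nondecreasing in $\theta$. The test is therefore nondecreasing along every trajectory $\theta\mapsto y(x;\theta)$, and so is its power. In this case existence holds for every $n$.

**(3a) *Two solutions satisfy a linear equation.*** Suppose that, for arbitrarily large $n$, two different priors have exact posterior quantiles $u$ and $\tilde u$. By Lemma 2, both are balanced. Scale them so that $B\equiv1$, call the results $\pi$ and $\tilde\pi$, and put $\sigma=\tilde\pi-\pi\ne0$.

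For a cut $c$, let $R$ and $\tilde R$ be the risks of $1(u>c)$ and $1(\tilde u>c)$. Each test has integrated risk $1$ under its own prior and at least $1$ under the other. Hence

$$\int R\,d\sigma\ge0\ge\int\tilde R\,d\sigma .$$

Some convex combination $R_c$ therefore satisfies

$$\int R_c\,d\sigma=0.\tag{5.4}$$

Both tests have power exactly $\alpha$ at $c$, so by (4.1) the function $R_c$ is continuous at $c$. Its derivative jumps there.

We know nothing about the regularity of $R_c$ as the cut varies, and will use only its regularity in $t$. Define

$$S(t)=\tfrac12\int e^{-|t-r|}\sigma(dr).$$

This function is continuous and is not identically zero, since $S-S''=\sigma$.

For a continuous function $R$ on $J$ that is $C^2$ on each side of $c$, let $\Gamma[R]$ be the measure on $J$ with:

- density $R-R''$ away from $c$;
- an atom $R'(c-)-R'(c+)$ at $c$;
- an atom $R-R'$ at the left end, and an atom $R+R'$ at the right end.

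If $R$ is continued outside $J$ by decaying exponentials of rate $1$, then $\Gamma[R]$ is its distributional $R-R''$. Hence $R(r)=\frac12\int e^{-|t-r|}\,\Gamma[R](dt)$ on $J$, and

$$\int R\,d\sigma=\int S\,d\Gamma[R].\tag{5.5}$$

By (5.2) and (5.3), $\Gamma[R_c]-\Gamma[T_{\kappa(c)}(\cdot-c)]$ tends to zero in total variation, uniformly in $c$. Rescale $\sigma$ so that $\max|S|=1$. Then (5.4) and (5.5) give

$$\sup_c\Big|\int S\,d\Gamma[T_{\kappa(c)}(\cdot-c)]\Big|\to0.\tag{5.6}$$

**(3b) *The linear equation has no nonzero solution.*** The maximum of $|S|$ is attained in $J$; translate that point to $0$. Pass to a subsequence along which $\kappa(0)\to\kappa$ and $J=[A,A']$ tends to a line or half-line $J_\infty$. For bounded $c$, (5.6) says that

$$\begin{aligned}-\kappa\phi(z)S(c)={}&\int_Jk_\kappa(t-c)S(t)\,dt+S(A)\,(T_\kappa-T_\kappa')(A-c)\\&+S(A')\,(T_\kappa+T_\kappa')(A'-c)+o(1).\end{aligned}\tag{5.7}$$

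Apart from the $o(1)$, the right side is Lipschitz in $c\in(A,A')$, uniformly in $n$. Moreover, $S$ is continuous at the ends of $J$ and is a decaying exponential beyond them. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded continuous $S_\infty$ with $|S_\infty(0)|=1$.

The limit satisfies (5.7) on $J_\infty$ without the error term, and with the terms from infinite endpoints omitted. Since $k_\kappa$ is smooth except for one jump, this equation can be differentiated twice. It shows that $S_\infty$ has two bounded derivatives inside $J_\infty$.

Thus $\sigma_\infty=S_\infty-S_\infty''$ consists of a bounded density on $J_\infty$ and possibly an atom at its endpoint. Also $S_\infty=\frac12e^{-|\cdot|}*\sigma_\infty$, because $S_\infty$ is bounded. Reading (5.5) backwards gives

$$\int T_\kappa(t-c)\,\sigma_\infty(dt)=0\qquad\text{for all }c\text{ interior to }J_\infty .$$

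Lemma 1 gives $\sigma_\infty=0$, so $S_\infty=0$. This contradicts $|S_\infty(0)|=1$, and proves uniqueness of the prior for all large $n$.

**(3c) *The analytic case.*** Under (A3), the function $\alpha m_+-(1-\alpha)m_-$ is real analytic in $y$. It is not identically zero, since the test $\psi\equiv0$ would then be Bayes, contrary to (5.3). Its zero set is therefore null, and the Bayes test is almost surely unique.

Suppose that $\pi((c,c'])=0$ for interior points $c<c'$, which we may take as close as we wish. The same test would have power $\alpha$ at both points. This contradicts $\beta'>0$ near the cut.

Thus $\pi$ has full support, and $\Pi(c\mid y)$ is strictly increasing in $c$. Condition (1.3) then determines $u$ as a function of $y$. Theorem 1 is proved. $\square$

**(4a) *Relevant bets.*** Let $u$ be any limit. If it is a posterior quantile for $\pi$, conditioning on the data gives $\int G_s\,d\pi\le0$ for every $s$. No bet is then relevant.

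For the converse we use Fan's minimax theorem [8]. It allows $\min_\pi$ and $\sup_s$ to be interchanged for a function that is convex and lower semicontinuous in $\pi$, on a compact convex set, and concave in $s$.

The integrand in (1.2) is the minimum of $s\{1(\theta<u)-\alpha\}$ and $s\{1(\theta\le u)-\alpha\}$, so it is concave in $s$. It is also lower semicontinuous in $\theta$. By Fatou's lemma and $L^1$ continuity, so is $G_s$. The theorem therefore applies to $\int G_s\,d\pi$.

If no bet is relevant, we obtain a prior with $\int G_s\,d\pi\le0$ for all $s$. Choose

$$s=1\{\Pi(u-\mid y)>\alpha\}-1\{\Pi(u\mid y)<\alpha\}.$$

Its posterior expected gain is positive wherever $s\ne0$, so (1.3) holds. Theorem 1 now gives the first assertion of Theorem 2.

**(4b) *Admissibility.*** For the stated loss, the Bayes rules are precisely the posterior quantiles. The limit of Theorem 1 is a unique Bayes rule, so it is admissible.

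Conversely, the risk functions of randomized limits are continuous and form a convex set. If $u$ is admissible, no other limit improves on it by a positive amount at every $\theta$. The same minimax theorem, applied to risk differences, gives a prior for which $u$ is Bayes. If $u$ is also exact, Theorem 1 identifies it. Theorem 2 is proved. $\square$

**(5a) *Comparing two posteriors.*** We now assume the conditions of Theorem 3 and use the scale $t$. Let $\pi$ be the prior of Theorem 1, scaled so that $B\equiv1$. Scale $w=w_n$ to lie between two positive constants, and define

$$\rho(dt)=\frac{\pi(dt)}{w(t)},\qquad V=\tfrac12e^{-|\cdot|}*\rho,\qquad g=V' .$$

Then $\rho=V-g'$. The function $g$ is bounded by (5.1), and is continuous except at atoms of $\pi$. We omit these countably many points from all suprema. By (1d), $g\to0$ uniformly on $J_1=n^{1/2}[a_1,b_1]$. We shall improve this to $O(\varepsilon_n)$ on smaller intervals.

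Let the true value $t$ lie in $J_1$. Rosenthal's and Markov's inequalities show that, with probability $1-O(n^{-k})$,

$$|L'(t)|\le n^{1/40},\quad |L''(t)+\kappa(t)^2|\le n^{-2/5},\quad \bar M\le C,\quad \Xi\le n^k .\tag{5.8}$$

Work on this event, and put $N=n^{1/20}$ and $\kappa=\kappa(t)$. For $|x|\le N$,

$$\log\frac{Z_t(x)\,w(t+x)}{w(t)}=L'(t)x-\kappa^2x^2/2+O(n^{-1/4}),$$

and the derivative of the remainder has the same bound. For $|x|\ge N-1$, (4.4) makes the likelihood smaller than any power of $n^{-1}$.

Multiply the likelihood by a smooth cutoff, with bounded derivative, that equals $1$ for $|x|\le N-1$ and $0$ for $|x|\ge N$. This changes both posterior distribution functions by $O(n^{-k})$. Let $q$ be the resulting posterior density for $w$, and let $q_0$ be the Normal density with mean $t+L'(t)/\kappa^2$ and variance $\kappa^{-2}$. Apart from negligible tails,

$$|q-q_0|+|q'-q_0'|\le Cn^{-1/4}(q_0+|q_0'|).\tag{5.9}$$

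By (5.1), $D=\int q\,d\rho$ lies between two positive constants.

For a cut $c$ that is not an atom, put

$$\gamma=\int_{-\infty}^cq,\qquad H(v)=\int_{-\infty}^v\{1(r\le c)-\gamma\}\,q(r)\,dr .$$

The function $H$ vanishes outside $[t-N,t+N]$. Integration by parts, using $\rho=V-g'$ and $V'=g$, gives $\int H'\,d\rho=-\int g\,d(H-H'')$. Here $H-H''$ is regarded as a measure. Consequently,

$$\Pi(c\mid y)=\gamma-\frac1D\int g\,d(H-H'')+O(n^{-k}),\qquad Q(c\mid y)=\gamma+O(n^{-k}).\tag{5.10}$$

At each point, $H$ is at most the smaller tail probability of $q$. With (5.9), this bounds the total variation of $H-H''$ by $C$. If $c=t$ and $\gamma=\alpha+o(1)$, then (5.9) also shows that $H-H''$ is within $o(1)$, in total variation, of $\Gamma_\kappa$ translated to $c$.

**(5b) *Using exact coverage.*** Take $c=t$, with $[c-N,c+N]\subset J_1$. Put

$$\eta=\sup_{|x|\le N}|g(c+x)|=o(1),\qquad \Delta(c)=\int_{|x|\le N}g(c+x)\,\Gamma_{\kappa(c)}(dx).$$

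Both quantities are nonrandom, and $|\Delta(c)|\le C\eta$. We claim that, uniformly in $c$,

$$|\Delta(c)|\le o(1)\,\eta+C\varepsilon_n.\tag{5.11}$$

On the event (5.8), there are two cases. If $|\gamma-\alpha|$ exceeds a large constant times $\eta+n^{-k}$, then (5.10) shows that $\Pi(c\mid y)-\alpha$ has the sign of $\gamma-\alpha$. Otherwise $\gamma=\alpha+o(1)$, and

$$\Pi(c\mid y)=Q(c\mid y)-\Delta(c)/D+o(1)\,\eta+O(n^{-k}).$$

Put $\delta=c_2|\Delta(c)|-o(1)\,\eta-Cn^{-k}$, with $c_2>0$ small and the subtracted terms large enough to absorb these errors. If $\delta\le0$, then (5.11) holds. Suppose that $\delta>0$.

If $\Delta(c)>0$, then on (5.8) the inequality $Q(c\mid y)\le\alpha+\delta$ implies $\Pi(c\mid y)<\alpha$, and hence $u>c$. By (1.1) and (1.5),

$$\alpha=P_c(u>c)\ge\alpha+\delta/2-\varepsilon_n-Cn^{-k}.$$

If $\Delta(c)<0$, then on (5.8) the inequality $Q(c\mid y)>\alpha-\delta$ implies $u\le c$. This gives

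$$\alpha\le\alpha-\delta/2+\varepsilon_n+Cn^{-k}.$$

In both cases $\delta\le C\varepsilon_n$, proving (5.11).

**(5c) *Inverting the convolution.*** Let $I_0$ be $n^{1/2}$ times a compact subinterval of $(a_1,b_1)$. For $j\le\log^2n$, let $I_j$ be its $3jN$-neighbourhood. These intervals lie in $J_1$ for large $n$. Put $\eta_j=\sup_{I_j}|g|$.

Suppose that $\eta_0>\varepsilon_n$. Since $\varepsilon_n\ge n^{-k}$ and $g$ is bounded, there is a $j$ with $\eta_{j+1}\le2\eta_j$. Choose $t_0\in I_j$ with $|g(t_0)|\ge\eta_j/2$. Let $\tilde g$ equal $g$ within distance $3N$ of $t_0$, and zero elsewhere.

The function

$$c\longmapsto\int\tilde g(c+x)\,\Gamma_{\kappa(t_0)}(dx)$$

is $O(\eta_j)$ everywhere. By (5.11) and the slow variation of $\kappa$, it is $o(\eta_j)+O(\varepsilon_n)$ for $|c-t_0|\le N$.

Apply the convolution inverse of $\Gamma_{\kappa(t_0)}$, given by Wiener's lemma. Its total variation is bounded, and its variation outside $[-N,N]$ tends to zero. Both statements are uniform, since $\kappa$ ranges over a compact set and inversion is continuous in total variation. We obtain

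$$\eta_j/2\le|g(t_0)|\le o(\eta_j)+C\varepsilon_n .$$

Thus $\eta_0\le C\varepsilon_n$ in all cases.

Choose $I_0$ to contain the $N$-neighbourhood of the true values under consideration. Then (5.10) gives $|\Pi(c\mid y)-Q(c\mid y)|\le C\varepsilon_n$ on the event (5.8). The bound extends to atoms $c$ by right continuity. Finally, (1.3) and the continuity of $Q$ give $|Q(u\mid y)-\alpha|\le C\varepsilon_n$. Theorem 3 is proved. $\square$

## 6. Discussion

**(i) *On ancillarity.*** For a regular scalar model in large samples, the difficulties of existence and choice that attach to ancillaries do not attach to the purpose they serve. Exactness and the absence of relevant bets are compatible, and under (A3) they leave a single limit. That limit need not have exact conditional coverage given a particular ancillary. Examples 1–3 show how closely conditioning reproduces it. We have not compared it with the $p$-values of [11] at third order.

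**(ii) *On the level and the interval.*** The prior depends on $\alpha$, so there is no conflict with Lindley's theorem. We have not proved that the limits at different levels are nested for every data point, and the protection against bets applies to one level at a time. The prior also depends on $[a,b]$ and has atoms at both ends. Theorem 3 bounds the effect of this choice in the interior. The threshold $n_0$ comes from compactness arguments and is not explicit.

**(iii) *On vector parameters.*** The uniqueness proof rests on the corner of the risk function at the cut, which supplies the atom in (2.1). With a nuisance parameter, the risk has a corner in the interest direction but is smooth in the other directions, and the argument does not apply. Uniqueness of the prior already fails for a product model, where the prior on an unrelated nuisance parameter is arbitrary. The theorems do apply once nuisance parameters have been removed by an exact reduction to a scalar model satisfying the stated conditions.

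## References

[1] Basu, D. (1964). Recovery of ancillary information. *Sankhyā Ser. A* **26** 3–16.

[2] Buehler, R.J. (1959). Some validity criteria for statistical inferences. *Ann. Math. Statist.* **30** 845–863.

[3] Datta, G.S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. New York: Springer.

[4] Davison, A.C. and Reid, N. (2022). The tangent exponential model. arXiv:2106.10496.

[5] DiCiccio, T.J. and Martin, M.A. (1993). Simple modifications for signed roots of likelihood ratio statistics. *J. Roy. Statist. Soc. Ser. B* **55** 305–316.

[6] Duanmu, H., Roy, D.M. and Schrittesser, D. (2023). Existence of matching priors on compact spaces. *Biometrika* **110** 763–776.

[7] Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Natl. Acad. Sci. USA* **38** 121–126.

[8] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

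[9] Fisher, R.A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. London Ser. A* **144** 285–307.

[10] Fisher, R.A. (1956). *Statistical Methods and Scientific Inference*. Edinburgh: Oliver and Boyd.

[11] Fraser, A.M., Fraser, D.A.S. and Staicu, A.-M. (2010). Second order ancillary: A differential view from continuity. *Bernoulli* **16** 1208–1223.

[12] Fraser, D.A.S. and Reid, N. (2002). Strong matching of frequentist and Bayesian parametric inference. *J. Statist. Plann. Inference* **103** 263–285.

[13] Fraser, D.A.S., Reid, N., Marras, E. and Yi, G.Y. (2010). Default priors for Bayesian and frequentist inference. *J. Roy. Statist. Soc. Ser. B* **72** 631–654.

[14] Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3** 170–174.

[15] Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

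[16] Krein, M.G. (1962). Integral equations on a half-line with kernel depending upon the difference of the arguments. *Amer. Math. Soc. Transl. (2)* **22** 163–288.

[17] Lindley, D.V. (1958). Fiducial distributions and Bayes' theorem. *J. Roy. Statist. Soc. Ser. B* **20** 102–107.

[18] McCullagh, P. (1992). Conditional inference and Cauchy models. *Biometrika* **79** 247–259.

[19] Müller, U.K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* **111** 1233–1241.

[20] Müller, U.K. and Norets, A. (2016). Credibility of confidence sets in nonstandard econometric problems. *Econometrica* **84** 2183–2213.

[21] Pierce, D.A. (1973). On some difficulties in a frequency theory of inference. *Ann. Statist.* **1** 241–250.

[22] Robinson, G.K. (1979). Conditional properties of statistical procedures. *Ann. Statist.* **7** 742–755.

[23] Welch, B.L. and Peers, H.W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. Ser. B* **25** 318–329.
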